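\documentclass[conference,a4paper]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{bm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\qed}{\hfill $\square$ \par}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\AMP}{\mathrm{AMP}}
\newcommand{\DF}{\mathrm{DF}}
\newcommand{\IST}{\mathrm{IST}}
\renewcommand{\vec}[1]{\boldsymbol{#1}}

\begin{document}

\title{
  The Least Error of Iterative Sparse Signal Recovery \\
  with a De-Correlated Matched Filter \\
  and No Onsager Term
}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

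\begin{abstract}
Iterative thresholding with a unit-step matched filter has no Onsager term,
and it obeys a scalar state evolution when its non-linear estimators are divergence-free.
We ask whether such estimators are also the best ones for this iteration,
and what the best ones achieve.
For i.i.d.\ Gaussian matrices in the large system limit,
we prove that divergence-free estimators are never optimal unless their error is already zero.
For noiseless measurements, suitable monotone estimators approach the error of
Bayes approximate message passing (AMP) at every compression rate.
This lowers the recovery threshold from $\delta_*/(1-\delta_*)$ to the AMP threshold $\delta_*$,
which no first-order method can pass.
For compression rates below $1/4$ and any noise level,
the iteration can approximate every separable first-order method built from the matched filter,
so its least error is again that of Bayes AMP.
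The estimators and the number of iterations do not depend on the dimension or on the matrix.
\end{abstract}

\section{Introduction}
\par
An unknown vector $\vec{x}_0\in\mathbb{R}^N$ is to be estimated from $M<N$ measurements
\begin{equation}
  \vec{y}=\vec{A}\vec{x}_0+\vec{\omega}.
\end{equation}
The entries of $\vec{A}$, $\vec{\omega}$ and $\vec{x}_0$ are independent, with laws
$\mathcal{N}(0,1/M)$, $\mathcal{N}(0,\sigma_0^2)$ and $p_{X_0}$, respectively.
We let $N\to\infty$ with compression rate $M/N\to\delta\in(0,1)$.
\par
Approximate message passing (AMP) \cite{Donoho2009} treats this problem with a mean squared error (MSE)
given by state evolution (SE) \cite{Bayati2011}.
With posterior-mean estimators it is called Bayes AMP,
and it is optimal among first-order methods with a bounded number of iterations \cite{Celentano2020, Montanari2022}.
AMP has memory, since its Onsager term reuses the previous residual.
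Without that term it becomes the iterative shrinkage-thresholding algorithm (IST)
\begin{equation}
  \vec{x}^{(t+1)}=\eta_t\bigl(\vec{x}^{(t)}+\vec{A}^\top(\vec{y}-\vec{A}\vec{x}^{(t)})\bigr),
  \quad \vec{x}^{(0)}=\vec{0}.
  \label{eq:IST}
\end{equation}
Mimura described (\ref{eq:IST}) for arbitrary scalar functions $\eta_t$
by generating functional analysis \cite{Mimura2011}.
In \cite{Mimura2018} he showed that the response function vanishes when all $\eta_t$ are divergence-free,
which yields the SE of orthogonal AMP (OAMP) \cite{Ma2017} with the matched filter.
\par
Divergence-free estimators thus make (\ref{eq:IST}) easy to analyze.
Do they also minimize its error, and if not, what is the least error of (\ref{eq:IST})?
Two features of the unit step suggest that it should be larger than that of Bayes AMP.
The diagonal of $\vec{I}-\vec{A}^\top\vec{A}$ vanishes in the limit,
so a coordinate does not even see its own previous value.
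This matrix also has eigenvalues below $-3$, so the linear step is unstable.
\par
Ma and Ping found the best estimator within the divergence-free class \cite{Ma2017}.
Kamilov and Mansour learned the non-linearity of iterative thresholding from data
and compared it numerically with AMP \cite{Kamilov2016}.
The unrolled AMP networks of \cite{Borgerding2017, Karan2024} can match Bayes AMP,
but they keep the Onsager term.
Least squares with a convex penalty, the usual target of iterative thresholding,
in general falls short of Bayes AMP \cite{Celentano2022}.
We know of no earlier determination of the least error of (\ref{eq:IST}).
\par
In this paper, we show that divergence-free estimators can be improved upon whenever their error is positive.
We then show that the least error of (\ref{eq:IST}) equals that of Bayes AMP
if $\sigma_0=0$ or if $\delta<1/4$.
Its value for $\sigma_0>0$ and $\delta\ge1/4$ is left open.
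\par
Section II gives the definitions and the known results that we use.
Section III states and proves the theorems.
Sections IV and V contain a discussion and a summary.
Three technical lemmas are proved in the Appendix.

\section{Preliminaries}
\par
Vectors and matrices are set in boldface, $\vec{I}$ is the identity,
and scalar functions act entrywise on vectors.
We put
\begin{equation}
  \vec{B}=\vec{I}-\vec{A}^\top\vec{A},\quad
  \vec{b}=\vec{A}^\top\vec{y},\quad
  \vec{e}=\vec{A}^{+}\vec{y},
\end{equation}
where $\vec{A}^+$ is the pseudo-inverse.
Thus (\ref{eq:IST}) reads $\vec{x}^{(t+1)}=\eta_t(\vec{b}+\vec{B}\vec{x}^{(t)})$.
The orthogonal projection onto $\ker\vec{A}$ is $\vec{\Pi}$.
Limits as $N\to\infty$ are in probability, and $W_p$ is the Wasserstein distance of order $p$.

\subsection{Divergence-Free Estimators}
\par
Let $r=x_0+\sqrt{v}z$, where $x_0\sim p_{X_0}$ and $z\sim\mathcal{N}(0,1)$ are independent.
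Write $\hat\eta_v(r)=\E[x_0|r]$ and $m(v)=\E[(\hat\eta_v(r)-x_0)^2]$, with $m(0)=0$.
We assume that $p_{X_0}$ is sub-Gaussian and not a point mass,
and that $\hat\eta_v'$ and $\hat\eta_v''$ are bounded, locally uniformly in $v>0$.
This covers the Bernoulli-Gaussian distribution and non-degenerate distributions with bounded support.
We recall from \cite{Guo2011} that $0<m(v)<v$ and
\begin{equation}
  v\hat\eta_v'(r)=\mathrm{Var}[x_0|r],\qquad m'(v)=\E[\hat\eta_v'(r)^2].
  \label{eq:mmse}
\end{equation}

\begin{definition}[\cite{Ma2017}]
  A function $\eta$ is {\it divergence-free at level $v$} if $\E[\eta'(r)]=0$,
  or equivalently $\E[z\eta(r)]=0$.
  \qed
\end{definition}
\par
Put $\alpha=m(v)/v$ and $\eta_v^*(r)=(\hat\eta_v(r)-\alpha r)/(1-\alpha)$.
This function is divergence-free, and its error
\begin{equation}
  \eta_v^*(r)-x_0=\frac{\hat\eta_v(r)-x_0-\alpha\sqrt{v}z}{1-\alpha}
  \label{eq:err}
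\end{equation}
is orthogonal to every divergence-free function of $r$.
Hence $\eta_v^*$ is the best divergence-free estimator \cite{Ma2017}, and its MSE is
\begin{equation}
  d(v)=\frac{m(v)}{1-\alpha}=\Bigl(\frac1{m(v)}-\frac1v\Bigr)^{-1}\le\mathrm{Var}[x_0].
\end{equation}
By (\ref{eq:mmse}) we have $m'\ge(m/v)^2$, so $d$ is non-decreasing.
We set $d(0)=d(0+)$.

\begin{definition}
  Let $v_\AMP$ and $v_\DF$ be the largest solutions $v\ge0$ of
  $v=\sigma_0^2+m(v)/\delta$ and of $v=\sigma_0^2+d(v)/\delta$, respectively.
  Put $E_\AMP=m(v_\AMP)$, $E_\DF=m(v_\DF)$, and
  \begin{equation}
    E_\IST=\inf\lim_{N\to\infty}N^{-1}\|\vec{x}^{(t)}-\vec{x}_0\|_2^2 .
  \end{equation}
  The infimum is over all $t$ and all Lipschitz functions $\eta_0,\dots,\eta_{t-1}$ in (\ref{eq:IST})
  that do not depend on $N$, $\vec{A}$ or $\vec{y}$.
  \qed
\end{definition}
\par
The SE of \cite{Ma2017, Mimura2018} for the choice $\eta_t=\eta_{v_t}^*$ is
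\begin{equation}
  v_0=\sigma_0^2+\E[x_0^2]/\delta,\qquad v_{t+1}=\sigma_0^2+d(v_t)/\delta,
  \label{eq:DFSE}
\end{equation}
so $v_t\downarrow v_\DF$.
Since $d$ is non-decreasing, no other divergence-free choice gives smaller levels.
Thus $E_\DF$ is the least error of (\ref{eq:IST})
when all estimators but the last are divergence-free.

\subsection{AMP and Orthogonal AMP}
\par
We use three known results.
The first is the SE of the two-sided AMP recursion,
in the case where the functions on the measurement side are linear.

\begin{lemma}[\cite{Javanmard2013, Bayati2015, Montanari2022, Yang2020}] \label{lem:SE}
  Put $\vec{c}_0=\vec{A}^\top\vec{\omega}$ and $\vec{f}_0=\vec{0}$.
  For $t\ge1$ let $\vec{f}_t=f_t(\vec{x}_0,\vec{c}_0,\dots,\vec{c}_{t-1})$, and define $\vec{c}_t$ by
  \begin{equation}
    -\vec{B}\vec{f}_t=\vec{c}_t+\frac1\delta\sum_{s<t}
    \E\Bigl[\frac{\partial f_t}{\partial c_s}\Bigr](\vec{c}_s+\vec{f}_s).
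    \label{eq:SE}
  \end{equation}
  In the expectations, $(c_s)$ is centered Gaussian and independent of $x_0$, with
  $\E[c_0^2]=\sigma_0^2$, $\E[c_0c_t]=0$ and $\E[c_sc_t]=\E[f_sf_t]/\delta$ for $s,t\ge1$.
  If the $f_t$ are $C^1$ with bounded gradients, the empirical distribution of
  $(\vec{x}_0,\vec{c}_0,\dots,\vec{c}_t)$ converges in $W_2$ to the law of $(x_0,c_0,\dots,c_t)$.
  If they are polynomials, it converges in every $W_p$.
  \qed
\end{lemma}
\par
A {\it first-order estimate} is a vector obtained from $\vec{b}$ in finitely many steps.
Each step multiplies an earlier vector by $\vec{B}$,
or applies a Lipschitz function $\mathbb{R}^n\to\mathbb{R}$ entrywise to $n$ earlier vectors.
The steps do not depend on $N$.
The iterates of (\ref{eq:IST}) are first-order estimates.
So are those of Bayes AMP with deterministic Onsager coefficients,
as one sees by multiplying its residual by $\vec{A}^\top$.

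\begin{lemma}[Theorem 1, \cite{Celentano2020}] \label{lem:CMW}
  Every first-order estimate has a limiting MSE of at least $E_\AMP$.
  The limiting MSE of Bayes AMP tends to $E_\AMP$ as $t\to\infty$.
  \qed
\end{lemma}

\begin{lemma}[\cite{Takeuchi2020, Rangan2019, Dudeja2022}] \label{lem:OAMP}
  Let $\sigma_0=0$, and consider OAMP with the pseudo-inverse:
  $\vec{x}^{(0)}=\vec{0}$, $\vec{x}^{(t+1)}=\eta_t(\vec{r}^{(t)})$ and
  \begin{equation}
    \vec{r}^{(t)}=\vec{x}^{(t)}+\delta^{-1}\bigl(\vec{e}-(\vec{I}-\vec{\Pi})\vec{x}^{(t)}\bigr).
    \label{eq:PINV}
  \end{equation}
  Let $w_t$ be $\delta^{-1}-1$ times the limiting MSE of $\vec{x}^{(t)}$.
  If each $\eta_t$ is Lipschitz and divergence-free at level $w_t$,
  the empirical distribution of $(\vec{x}_0,\vec{r}^{(t)})$ converges in $W_2$
  to the law of $(x_0,x_0+\sqrt{w_t}z)$.
  \qed
\end{lemma}

\section{Analysis}
\par
Our results are the following.

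\begin{theorem} \label{thm:strict}
  For all $\delta\in(0,1)$ and $\sigma_0\ge0$, if $E_\DF>0$, then $E_\IST<E_\DF$.
  \qed
\end{theorem}

\begin{theorem} \label{thm:noiseless}
  If $\sigma_0=0$, then $E_\IST=E_\AMP$ for every $\delta\in(0,1)$.
  This remains true if each $\eta_t$ is required to be monotone,
  that is, non-decreasing or non-increasing.
  \qed
\end{theorem}

\begin{theorem} \label{thm:sim}
  Let $\delta<1/4$ and $\sigma_0\ge0$.
  For every first-order estimate $\vec{u}$ and every $\eps>0$, there are $t$ and Lipschitz functions
  $\eta_0,\dots,\eta_{t-1}$, independent of $N$, for which (\ref{eq:IST}) satisfies
  $\lim_{N}N^{-1}\|\vec{x}^{(t)}-\vec{u}\|_2^2\le\eps$.
  In particular, $E_\IST=E_\AMP$.
  \qed
\end{theorem}
\par
Lemma \ref{lem:CMW} gives $E_\IST\ge E_\AMP$, so in each case we have to construct estimators.

\subsection{A Small Divergence Lowers the Error}
\par
We prove Theorem \ref{thm:strict}.
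Run (\ref{eq:IST}) with $\eta_t=\eta_{v_t}^*$ and write $\vec{r}^{(t)}=\vec{b}+\vec{B}\vec{x}^{(t)}$.
Apply Lemma \ref{lem:SE} with $\vec{f}_{t+1}=\vec{x}_0-\vec{x}^{(t)}$.
The sum in (\ref{eq:SE}) vanishes, so the limiting variables satisfy
$r^{(t)}=x_0+n^{(t)}$ with $n^{(t)}=c_0+c_{t+1}$.
\par
(i) We first show, as in \cite{Takeuchi2021}, that $\E[n^{(s)}n^{(t)}]=v_t$ for $s\le t$.
This is clear for $t=0$.
If it holds for $t$, the differences $n^{(s)}-n^{(t)}$ are independent of $(x_0,n^{(t)})$, and therefore
\begin{equation}
  \E[x_0|r^{(0)},\dots,r^{(t)}]=\hat\eta_{v_t}(r^{(t)}).
  \label{eq:suff}
\end{equation}
Let $s\le t+1$.
Then $x^{(s)}$ is orthogonal to $\hat\eta_{v_t}(r^{(t)})-x_0$ by (\ref{eq:suff}),
and to $n^{(t)}$ by Gaussian integration by parts.
Now (\ref{eq:err}) gives $\E[f_{s+1}f_{t+2}]=d(v_t)$, which is the claim for $t+1$.
\par
(ii) Fix $t$.
Replace $\eta_t(r)$ by $\eta_{v_t}^*(r)+\eps r$, and finish with $\eta_{t+1}=\hat\eta:=\hat\eta_{v_{t+1}}$.
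In terms of the unperturbed run, the output is $\hat\eta(\vec{r}^{(t+1)}+\eps\vec{u})$
with $\vec{u}=\vec{B}\vec{r}^{(t)}$.
Take $\vec{f}_{t+3}=\vec{r}^{(t)}$ in (\ref{eq:SE}).
Using (\ref{eq:err}) again, we get
\begin{align}
  u&=-c_{t+3}+\delta^{-1}(x^{(t)}-r^{(t)}), \label{eq:u}\\
  \E[c_{t+3}n^{(t+1)}]&=\delta^{-1}\E[r^{(t)}(x_0-x^{(t+1)})]=\frac{d(v_t)}{\delta}.
\end{align}
The limiting MSE is $\phi_t(\eps)=\E[(x_0-\hat\eta(r^{(t+1)}+\eps u))^2]$.
Its derivative at zero is $-2\E[hu]$, where $h=(x_0-\hat\eta(r^{(t+1)}))\hat\eta'(r^{(t+1)})$.
By (\ref{eq:suff}), $h$ is orthogonal to every function of $r^{(0)},\dots,r^{(t+1)}$.
With (\ref{eq:mmse}) this gives $\E[hn^{(t+1)}]=-\E[hx_0]=-v_{t+1}m'(v_{t+1})$.
Regressing $c_{t+3}$ on $n^{(t+1)}$, we obtain
\begin{equation}
  \phi_t'(0)=2\E[hc_{t+3}]=-\frac2\delta\,d(v_t)\,m'(v_{t+1}).
  \label{eq:slope}
\end{equation}
\par
(iii) If $E_\DF>0$, all $v_t$ lie in the compact interval $[v_\DF,v_0]\subset(0,\infty)$.
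Then (\ref{eq:slope}) is at most $-\kappa$ for some $\kappa>0$ independent of $t$.
By (\ref{eq:u}), $\E[u^4]$ is bounded in $t$.
The bounds on $\hat\eta'$ and $\hat\eta''$ then give $|\phi_t''|\le2C$ on $[0,1]$, uniformly in $t$.
Hence $E_\IST\le m(v_{t+1})-\kappa\eps+C\eps^2$.
Fixing a small $\eps>0$ and letting $t\to\infty$ proves Theorem \ref{thm:strict}.

\subsection{Reachable Vectors}
\par
From now on, a vector means a sequence of random vectors indexed by $N$, with
\begin{equation}
  \|\vec{u}\|=\inf\{a:\ \mathbb{P}(N^{-1/2}\|\vec{u}\|_2>a)\to0\}.
\end{equation}
The vectors of finite norm, modulo those of norm zero, form a Banach space by a diagonal argument.
Let $\cF$ be the closure of the set of first-order estimates.
For every $\vec{u}\in\cF$, the empirical distribution of $(\vec{x}_0,\vec{u})$
converges in $W_2$ to a deterministic law.
This follows from Lemma \ref{lem:SE} when the Lipschitz functions involved are $C^1$,
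and by approximation in general.
\par
The non-zero eigenvalues of $\vec{A}^\top\vec{A}$ lie asymptotically between
$(\delta^{-1/2}-1)^2$ and $(\delta^{-1/2}+1)^2$ \cite{Bai2010}.
With probability tending to one, the spectrum of $\vec{B}$ therefore lies in a fixed set
\begin{equation}
  \Lambda=[-\beta,\lambda_+]\cup\{1\},\qquad \beta>1,\quad\lambda_+<1.
\end{equation}
If $\delta<1/4$, we can take $\lambda_+<0$.
For a continuous function $\varphi$ on $\Lambda$, the operator $\varphi(\vec{B})$ has norm at most $\sup_\Lambda|\varphi|$.
By the Weierstrass theorem it preserves every closed $\vec{B}$-invariant subspace.
This applies to $\vec{\Pi}$, and $\vec{e}$ has the form $\varphi(\vec{B})\vec{b}$.
Moreover, $\vec{\Pi}\vec{e}=\vec{0}$ and $\vec{b}=(\vec{I}-\vec{B})\vec{e}$.

\begin{definition}
  The set $\cR\subset\cF$ is the closure of the set of all iterates of (\ref{eq:IST}).
  The set $\cR_{\rm mon}$ is defined in the same way with monotone estimators.
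  A {\it program} is a finite composition of maps $\vec{x}\mapsto\eta(\vec{x})$ with $\eta$ Lipschitz,
  and maps $\vec{x}\mapsto\vec{B}\vec{x}+s\vec{b}$ with $s\in\mathbb{R}$.
  It is {\it monotone} if all its $\eta$ are monotone.
  \qed
\end{definition}

\begin{lemma} \label{lem:moves}
  Programs preserve $\cR$, and monotone programs preserve $\cR_{\rm mon}$.
  \qed
\end{lemma}
\par
Indeed, a scalar map can be absorbed into the last estimator.
If $\vec{x}$ is an iterate and $s\neq0$, then so are $\vec{x}/s$ and $s(\vec{b}+\vec{B}\vec{x}/s)$.
The case $s=0$ and the passage to closures follow by continuity.

\subsection{Noiseless Measurements}
\par
Vectors in $\ker\vec{A}$ are fixed by $\vec{B}$, so they can serve as a memory.
However, writing to this memory also excites the row space, where $\vec{B}$ is unstable.
We shall make that disturbance smaller than any given power of the size of the update.
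\par
For $D\ge1$, consider the vectors formed by entrywise products and multiplications by $\vec{B}$
from at most $D$ factors, each equal to $\vec{b}$ or to the all-one vector.
Let $\cA_D$ be their span and $\cF_D$ its closure.
For a polynomial $f$, let $f_L$ be $f$ composed with clipping to $[-L,L]$.

\begin{lemma} \label{lem:poly}
  Each $\cF_D$ is a $\vec{B}$-invariant subspace of $\cF$.
  The entrywise product extends to a bounded bilinear map $\cF_D\times\cF_{D'}\to\cF_{D+D'}$,
  which defines $f(\vec{u})$ for every polynomial $f$.
  For every $n$, we have $\|f(\vec{u})-f_L(\vec{u})\|=O(L^{-n})$ uniformly on bounded subsets of $\cF_D$.
  \qed
\end{lemma}
\par
The proof is in Appendix A.
Below, families are indexed by small $\eps>0$, and we often omit the index.
A family of vectors is {\it tame} if it is bounded and lies in $\vec{\Pi}\cF_D$ for a single $D$.
A family of monotone programs is {\it moderate} if their Lipschitz constants on $\cF$ are $O(\eps^{-C})$ for some $C$.
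The main step is the next lemma, which is proved in Appendix B.

\begin{lemma} \label{lem:flow}
  Let $f$ be a polynomial, $c\in\mathbb{R}$ and $k\ge1$.
  There is a moderate family $\Phi$ such that, for every tame $\vec{h}$, there is a tame $\vec{h}'$ with
  \begin{align}
    \vec{h}'&=\vec{h}+\eps\,\vec{\Pi}f(c\vec{e}+\vec{h})+O(\eps^{5/4}), \label{eq:flow1}\\
    \Phi(\vec{h})&=\vec{h}'+O(\eps^k). \label{eq:flow2}
  \end{align}
  There is also a moderate family that maps every tame $\vec{h}$ to $\vec{e}+\vec{h}+O(\eps^k)$.
  \qed
\end{lemma}
\par
Call $\vec{\xi}\in\bigcup_D\vec{\Pi}\cF_D$ {\it addable} if some moderate family $\Psi$ satisfies
$\Psi(\vec{h})=\vec{h}+\vec{\xi}+O(\eps)$ for every tame $\vec{h}$.
After replacing $\eps$ by a power of itself,
we may equivalently require the error $O(\eps^a)$ for any fixed $a>0$.

\begin{lemma} \label{lem:add}
  If $\vec{\xi}_1,\dots,\vec{\xi}_n$ are addable and $P$ is a polynomial,
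  then $\vec{\Pi}P(\vec{e},\vec{\xi}_1,\dots,\vec{\xi}_n)$ is addable.
  \qed
\end{lemma}
\par
To prove this, note first that the addable vectors form a linear space.
Multiples are obtained from $\lambda\Psi(\cdot/\lambda)$.
Sums are obtained by composition, where the accuracy of the first family
is chosen to offset the Lipschitz constant of the second.
Every polynomial is a linear combination of powers of linear forms.
It therefore suffices to treat $\vec{\Pi}f(c\vec{e}+\vec{\xi})$ with $\vec{\xi}$ addable.
\par
We choose three moderate families in the following order.
Let $\Psi^-$ add $-\vec{\xi}$ with error $O(\eps^2)$, and let its Lipschitz constant be $O(\eps^{-C_1})$.
Take $\Phi$ from Lemma \ref{lem:flow} with $k=2+C_1$, and let its Lipschitz constant be $O(\eps^{-C_2})$.
Let $\Psi^+$ add $\vec{\xi}$ with error $O(\eps^{2+C_1+C_2})$.
Given a tame $\vec{h}$, let $\vec{h}'$ be the family that Lemma \ref{lem:flow}
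associates with the tame family $\vec{\xi}+\eps\vec{h}$.
Then
\begin{align}
  \eps^{-1}\Psi^-\bigl(\Phi(\Psi^+(\eps\vec{h}))\bigr)
  &=\eps^{-1}(\vec{h}'-\vec{\xi})+O(\eps)\notag\\
  &=\vec{h}+\vec{\Pi}f(c\vec{e}+\vec{\xi})+O(\eps^{1/4}).
\end{align}
The left side defines a moderate family, and Lemma \ref{lem:add} follows.

\begin{lemma} \label{lem:polyOAMP}
  Let $\sigma_0=0$ and $\nu>0$.
  There are polynomials $\eta_0,\dots,\eta_{T-1}$ for which the recursion (\ref{eq:PINV}),
  read in $\bigcup_D\cF_D$, gives $\|\vec{x}^{(T)}-\vec{x}_0\|^2\le E_\AMP+\nu$.
  \qed
\end{lemma}
\par
The proof is in Appendix C.
In this recursion, $\vec{x}^{(t+1)}$ is a polynomial in
$\vec{e},\vec{\Pi}\vec{x}^{(0)},\dots,\vec{\Pi}\vec{x}^{(t)}$.
By Lemma \ref{lem:add} and induction, $\vec{\Pi}\vec{x}^{(T)}$ is addable.
Starting from $\vec{h}=\vec{0}$, Lemma \ref{lem:moves} shows that it belongs to $\cR_{\rm mon}$.
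By the last part of Lemma \ref{lem:flow}, so does $\vec{e}+\vec{\Pi}\vec{x}^{(T)}$.
Without noise we have $\vec{e}=(\vec{I}-\vec{\Pi})\vec{x}_0$, and hence
\begin{equation}
  \|\vec{e}+\vec{\Pi}\vec{x}^{(T)}-\vec{x}_0\|^2
  =\|\vec{\Pi}(\vec{x}^{(T)}-\vec{x}_0)\|^2\le E_\AMP+\nu.
\end{equation}
This proves Theorem \ref{thm:noiseless}.

\subsection{Compression Rates below One Quarter}
\par
Let $\delta<1/4$, so that $0\notin\Lambda$ and $\vec{B}^{-1}$ is bounded.
We store several vectors in the digits of one,
a device familiar from emulation results such as \cite{Abbe2018}.
Here $\vec{B}$ destroys the digits at every step.
We therefore load in advance a preimage of each vector that will have to be read,
and the simulated computation runs on $\vec{B}^{-1}$ in place of $\vec{B}$.

\begin{lemma} \label{lem:unpack}
  Let $\vec{q}\in\cF$ have integer entries.
  Suppose that $K\vec{q}+\vec{u}_K\in\cR$ for all large $K$, and that $\vec{u}_K\to\vec{u}$ in $\cF$.
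  Then $F(\vec{q},\vec{u})\in\cR$ for every Lipschitz function $F$.
  \qed
\end{lemma}
\par
To see this, let $\theta_K(r)=\frac{K}{2\pi}\sin\frac{2\pi r}{K}$,
which is $1$-Lipschitz and has period $K$.
By dominated convergence under the limiting law of $\vec{u}$, we have $\theta_K(\vec{u})\to\vec{u}$.
Hence $\theta_K(K\vec{q}+\vec{u}_K)=\theta_K(\vec{u}_K)\to\vec{u}$.
The scalar map $r\mapsto F(r/K,\theta_K(r))$ thus takes $K\vec{q}+\vec{u}_K$
to elements of $\cR$ that converge to $F(\vec{q},\vec{u})$.
\par
Call a closed linear subspace $\cV$ {\it admissible} if $\vec{b}\in\cV\subset\cR$ and $\vec{B}\cV\subset\cV$.
Such a space is also invariant under $\vec{B}^{-1}$.
The closed span of the vectors $\vec{B}^j\vec{b}$ is admissible, by Lemma \ref{lem:moves} and Horner's scheme.

\begin{lemma} \label{lem:adjoin}
  Let $\cV$ be admissible and $f$ Lipschitz.
  Let $\vec{g}=f(\vec{B}^{-1}\vec{b})$, or let $\vec{g}=f(\vec{q},\vec{B}^{-1}\vec{q})$
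  where $\vec{q}\in\cV$ has integer entries.
  Then some admissible space contains both $\cV$ and $\vec{g}$.
  \qed
\end{lemma}
\par
For the proof, let $\cS=\{\vec{h}:\vec{h}+\cV\subset\cR\}$.
This set is closed and contains $\vec{0}$.
We claim that
\begin{equation}
  \vec{h}\in\cS,\ a\in\mathbb{R}\quad\Longrightarrow\quad\vec{B}(\vec{h}+a\vec{g})\in\cS.
  \label{eq:claim}
\end{equation}
Fix $\vec{u}\in\cV$ and put $\vec{k}=\vec{h}+\vec{B}^{-1}\vec{u}\in\cS$.
We have to show that $\vec{B}(\vec{k}+a\vec{g})\in\cR$.
\par
(i) The case $\vec{g}=f(\vec{w})$ with $\vec{w}=\vec{B}^{-1}\vec{b}$.
Start from $K\vec{w}+\vec{k}\in\cR$.
Apply $r\mapsto r+af(r/K)$, and then $\vec{x}\mapsto\vec{B}\vec{x}-K\vec{b}$.
The result is $\vec{B}(\vec{k}+af(\vec{w}+\vec{k}/K))$, and we let $K\to\infty$.
\par
(ii) The case $\vec{g}=f(\vec{q},\vec{w})$ with $\vec{w}=\vec{B}^{-1}\vec{q}$.
For all $K'$ and $K$, we have $K'\vec{q}+K\vec{w}+\vec{k}\in\cR$.
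Lemma \ref{lem:unpack} with $K'\to\infty$ and $F(q,r)=r+af(q,r/K)$ gives
\begin{equation}
  K\vec{w}+\vec{k}+af(\vec{q},\vec{w}+\vec{k}/K)\in\cR.
\end{equation}
Multiplication by $\vec{B}$ gives $K\vec{q}+\vec{u}_K\in\cR$ with $\vec{u}_K\to\vec{B}(\vec{k}+a\vec{g})$.
A second use of Lemma \ref{lem:unpack} completes the proof of (\ref{eq:claim}).
\par
By (\ref{eq:claim}), $\cS$ contains $P(\vec{B})\vec{g}$ for every polynomial with $P(0)=0$.
These polynomials are dense in $C(\Lambda)$ because $0\notin\Lambda$,
so the restriction on $P(0)$ can be dropped.
The closure of $\cV+\{P(\vec{B})\vec{g}\}$ is then admissible, which proves Lemma \ref{lem:adjoin}.
\par
The closure of the union of a chain of admissible spaces is admissible,
so there is a maximal admissible space $\cV$.
It contains every vector $\vec{g}$ described in Lemma \ref{lem:adjoin}.
Call a tuple $(\vec{u}_1,\dots,\vec{u}_n)$ {\it stored} if every Lipschitz function of it belongs to $\cV$.
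Thus $(\vec{B}^{-1}\vec{b})$ is stored.
Stored tuples remain stored when we take limits, delete components, or append Lipschitz functions of the components.
We show that $\vec{B}^{-1}\vec{u}_1$ can be appended as well.
\par
Fix $\eps>0$.
Cut $\mathbb{R}^n$ into finitely many boxes, numbered $0,\dots,Q-1$,
by coordinate hyperplanes that avoid the atoms of the limiting laws of the $\vec{u}_j$.
Choose a rational point in each box.
Let $\vec{\iota}$ be the vector of box numbers,
and let $(\bar{\vec{u}}_1,\dots,\bar{\vec{u}}_n)$ be the corresponding quantized tuple.
By convergence in $W_2$, we can arrange that $\|\bar{\vec{u}}_j-\vec{u}_j\|\le\eps$ for all $j$.
Since the hyperplanes carry no limiting mass,
every function of $\vec{\iota}$ is a limit of Lipschitz functions of the tuple, and so lies in $\cV$.
\par
Take $K$ such that all possible values of $K\bar{\vec{u}}_1$ are integer multiples of $Q$.
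Then $\vec{q}=K\bar{\vec{u}}_1+\vec{\iota}\in\cV$ takes finitely many integer values,
and $\vec{\iota}=\vec{q}\bmod Q$.
Each $\bar{\vec{u}}_j$ is therefore a Lipschitz function of $\vec{q}$.
By maximality, the tuple
\begin{equation}
  (\bar{\vec{u}}_1,\dots,\bar{\vec{u}}_n,\ \vec{B}^{-1}\vec{q}/K)
\end{equation}
is stored.
Letting $K\to\infty$ and then $\eps\to0$ shows that $(\vec{u}_1,\dots,\vec{u}_n,\vec{B}^{-1}\vec{u}_1)$ is stored.
\par
On $\Lambda$, the function $\lambda$ is a uniform limit of polynomials in $1/\lambda$.
Hence $\vec{B}\vec{u}_1$ can also be appended.
Starting from $\vec{B}^{-1}\vec{b}$, we store $\vec{b}$ and then any first-order estimate.
We conclude that $\cR=\cF$, which with Lemma \ref{lem:CMW} proves Theorem \ref{thm:sim}.

\section{Discussion}
\par
The cost of the divergence-free property is explicit for $\sigma_0=0$.
Put $\delta_*=\sup_{v>0}m(v)/v$.
The equation $d(v)=\delta v$ is equivalent to $m(v)/v=\delta/(1+\delta)$.
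The threshold on $\delta$ for vanishing error is therefore
$\delta_*/(1-\delta_*)$ with divergence-free estimators,
while by Theorem \ref{thm:noiseless} it is $\delta_*$ with general ones.
For a Bernoulli-Gaussian signal whose density lies in $[1/2,1)$, one has $1/2\le\delta_*<1$.
The divergence-free iteration then fails at every compression rate,
whereas the same iteration with other estimators succeeds for all $\delta>\delta_*$.
The correlations with past messages, which are cancelled in \cite{Mimura2018},
can thus do all the work of the Onsager term.
\par
The constructions for Theorems \ref{thm:noiseless} and \ref{thm:sim} are not practical algorithms.
They follow unstable trajectories, and their intermediate iterates need not resemble $\vec{x}_0$.
Their length and the precision they need are independent of $N$, but we give no useful bound on either.
They do show that, in these regimes, a lower bound separating (\ref{eq:IST}) from AMP
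must restrict some further resource, such as the number of iterations or the precision.
The improvement in Theorem \ref{thm:strict}, by contrast, changes one coefficient of one estimator.

\section{Summary}
\par
We studied iterative thresholding with the de-correlated matched filter over all choices of scalar estimators.
Divergence-free estimators are optimal only when they already achieve zero error.
The least error equals that of Bayes AMP for noiseless measurements at any compression rate,
and for noisy measurements when $\delta<1/4$.
For $\sigma_0>0$ and $\delta\ge1/4$, we have proved only that $E_\AMP\le E_\IST<E_\DF$.

\appendix
\subsection{Proof of Lemma \ref{lem:poly}}
\par
Use Lemma \ref{lem:SE} with polynomials and $f_1=x_0$, so that $\vec{b}=\vec{x}_0+\vec{c}_0+\vec{c}_1$.
Give $x_0$ and $c_0$ weight one, and give $c_s$ the larger of one and the weighted degree of $f_s$.
If $f_t$ has weighted degree at most $D$, so does the right side of (\ref{eq:SE}).
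By induction, the limiting law of each $\vec{u}\in\cA_D$ is that of
a polynomial $u$ of degree at most $D$ in $x_0$ and finitely many Gaussian variables.
\par
Expand $u$ in the orthonormal polynomials of $x_0$, of which at most $D+1$ occur.
Gaussian hypercontractivity \cite{Janson1997}, applied to the coefficients, gives
\begin{equation}
  (\E|u|^p)^{1/p}\le C_{p,D}\|\vec{u}\|,\qquad p\ge2,
\end{equation}
with a constant that does not depend on the number of variables.
H\"older's inequality now bounds the product, and Markov's inequality gives the clipping estimate on $\cA_D$.
Both extend to $\cF_D$ by continuity.
Products are linear combinations of squares, so the clipping estimate also shows inductively that $\cA_D\subset\cF$.
Invariance under $\vec{B}$ holds by definition.

\subsection{Proof of Lemma \ref{lem:flow}}
\par
The unstable eigenvalues of $\vec{B}$ are negative,
so a forcing that is analytic in time excites them only through an alternating sum.
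The same mechanism delays period-doubling bifurcations in analytic maps \cite{Fruchard1992}.
We estimate the sum by Lindel\"of's contour integral \cite{Lindelof1905}.
Enlarging $\Lambda$ if necessary, we assume $0<\lambda_+<1$.
\par
(i) {\it Adding and removing $\vec{e}$.}
If $\vec{B}\vec{h}=\vec{h}$, then $\vec{x}=c\vec{e}+\vec{h}$ satisfies $\vec{B}\vec{x}+c\vec{b}=\vec{x}$.
By Horner's scheme, $n$ linear steps take $\vec{x}$ to $\vec{x}+P(\vec{B})\vec{b}$
for any given polynomial $P$ of degree less than $n$, with Lipschitz constant at most $\beta^n$.
For
\begin{equation}
  P(\lambda)=\frac1{1-\lambda}\Bigl[1-\Bigl(\frac{\lambda+\beta}{1+\beta}\Bigr)^n\Bigr],
\end{equation}
the vector $P(\vec{B})\vec{b}-\vec{e}$ is exponentially small in $n$.
Taking $n=O(\ln(1/\eps))$, we can add or remove any multiple of $\vec{e}$ by a moderate family,
with an error of any prescribed order in $\eps$.
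This proves the last claim.
By choosing accuracies from the last program to the first,
it remains to map $\vec{x}=c\vec{e}+\vec{h}$ to $c\vec{e}+\vec{h}'+O(\eps^k)$ for an arbitrary $k$.
\par
(ii) {\it The schedule.}
Choose $\theta\in(0,\pi/2)$ with $\pi\sin\theta-\cos\theta\ln\beta\ge1$, and $p>1$ with $p\theta<\pi/2$.
Let $\Sigma$ be the closed sector $|\arg s|\le\theta$, and put $\gamma=\cos p\theta$.
Let $\ell=\frac13\ln(1/\eps)$ and $S=\lceil K\ell\rceil$, where the constant $K$ is fixed below.
Define $\chi(0)=0$ and
\begin{equation}
  \chi(s)=a\exp\bigl(-\ell\,[(s/S)^p+S/s]\bigr),
\end{equation}
where $a>0$ is determined by $\sum_{j\ge1}\chi(j)=\eps$.
The term $j=S$ shows that $a\le\eps^{1/3}$.
Hence, on $\Sigma$,
\begin{equation}
  |\chi(s)|\le\eps^{1/3}\exp\bigl(-\gamma\ell\,[\,|s/S|^p+|S/s|\,]\bigr).
  \label{eq:chi}
\end{equation}
\par
(iii) {\it The linear estimate.}
Let $G$ be a bounded continuous function from $\Sigma$ to the complexification of some $\cF_D$,
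holomorphic in the interior.
Put $g=\chi G$ and
\begin{equation}
  (\cT G)(s)=\sum_{j\ge1}\vec{B}^jg(s+j).
\end{equation}
Since $|s+j|\ge j$ and $p>1$, the series converges uniformly, and $\cT G$ is a function of the same kind.
Write $\vec{B}^j=\vec{\Pi}+\vec{B}_+^j+(-1)^j\vec{B}_-^j$,
where $\vec{B}_-=\max(-\vec{B},0)$ and $\vec{B}_+=\max(\vec{B},0)-\vec{\Pi}$ are spectral functions of $\vec{B}$.
Let $\Gamma$ be the positively oriented boundary of $\frac12+\Sigma$.
The residue theorem gives
\begin{equation}
  \sum_{j\ge1}(-1)^j\vec{B}_-^jg(s+j)
  =\frac1{2\rmi}\int_\Gamma\frac{\vec{B}_-^\zeta\,g(s+\zeta)}{\sin\pi\zeta}\,\rmd\zeta .
\end{equation}
Here the contour is closed along $\mathrm{Re}\,\zeta=n+\frac12$,
and that part vanishes as $n\to\infty$ by (\ref{eq:chi}).
At $\zeta=\frac12+\rho\,\rme^{\pm\rmi\theta}$, the choice of $\theta$ gives
\begin{equation}
  \frac{\|\vec{B}_-^\zeta\|}{|\sin\pi\zeta|}
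  \le C\beta^{\rho\cos\theta}\rme^{-\pi\rho\sin\theta}\le C\rme^{-\rho}.
\end{equation}
Also $\|\vec{B}_+^j\|\le\lambda_+^j$.
With $\kappa=\frac12\min\{1,\ln(1/\lambda_+)\}$, we obtain
\begin{equation}
  \|(\vec{I}-\vec{\Pi})\cT G(s)\|\le C\|G\|_\infty\sup_{\zeta\in\Sigma}\rme^{-\kappa|\zeta|}|\chi(s+\zeta)|.
  \label{eq:row}
\end{equation}
By (\ref{eq:chi}), the remaining part $\vec{\Pi}\cT G(s)$ has norm at most $CS\eps^{1/3}\|G\|_\infty$.
Next, $\kappa|\zeta|+\gamma\ell S/|\zeta|\ge2\ell\sqrt{\kappa\gamma K}$,
and we fix $K$ so that $2\sqrt{\kappa\gamma K}\ge3k$.
For small $\eps$, (\ref{eq:chi}) and (\ref{eq:row}) then give
\begin{align}
  \|\cT G\|_\infty&\le\eps^{1/4}\|G\|_\infty, \label{eq:T1}\\
  \|(\vec{I}-\vec{\Pi})\cT G(0)\|&\le C\eps^k\|G\|_\infty. \label{eq:T2}
\end{align}
\par
(iv) {\it An approximate trajectory.}
Put $U_0=\vec{0}$ and $U_{n+1}=\cT f(\vec{x}+U_n)$.
By Lemma \ref{lem:poly}, $f$ maps each complexified $\cF_D$ holomorphically into another one,
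and it is Lipschitz on bounded sets.
For each fixed $n$, induction with (\ref{eq:T1}) shows that
$U_n$ takes values in a space $\cF_{D_n}$ independent of $\eps$, and that
\begin{equation}
  \|U_{n+1}-U_n\|_\infty=O(\eps^{(n+1)/4}).
  \label{eq:picard}
\end{equation}
In particular $\|U_n\|_\infty=O(\eps^{1/4})$.
The values at real $s$ are real.
For an $n$ fixed below, put $U=U_{n+1}$ and
\begin{equation}
  \vec{h}'=\vec{h}+\vec{\Pi}U(0)=\vec{h}+\sum_{j\ge1}\chi(j)\,\vec{\Pi}f(\vec{x}+U_n(j)).
\end{equation}
This family is tame.
It satisfies (\ref{eq:flow1}) because the weights $\chi(j)$ are positive and sum to $\eps$.
By (\ref{eq:T2}), we have $\vec{x}+U(0)=c\vec{e}+\vec{h}'+O(\eps^k)$.
\par
(v) {\it The program.}
Let $J=\lceil K'\ell\rceil$, with $K'\ge3k$ so large that $\chi(j)\le(6\beta)^{-j}$ for $j\ge J$.
This is possible since $\ell(j/S)^p=j(\ell/S)(j/S)^{p-1}$.
Put $L=\eps^{-1/(3q)}$ with $q=\max\{1,\deg f\}$.
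For $j=J,\dots,1$, the program applies
\begin{equation}
  \vec{w}\mapsto\vec{B}\bigl(\vec{w}+\chi(j)f_L(\vec{w})\bigr)+c\vec{b}.
\end{equation}
The Lipschitz constant of $\chi(j)f_L$ is $O(\eps^{1/3}L^{q-1})=o(1)$.
The scalar maps are therefore increasing and $2$-Lipschitz,
and the program has Lipschitz constant at most $(2\beta)^J=O(\eps^{-C})$.
Neither the program nor this exponent depends on $\vec{h}$ or $n$.
\par
Start from $\vec{x}$, and let $\vec{x}+\vec{u}_j$ be the state when $j$ steps remain.
Then $\vec{u}_J=\vec{0}$ and
\begin{align}
  \vec{u}_{j-1}&=\vec{B}\bigl(\vec{u}_j+\chi(j)f_L(\vec{x}+\vec{u}_j)\bigr),\\
  U(j-1)&=\vec{B}\bigl(U(j)+\chi(j)f(\vec{x}+U_n(j))\bigr).
\end{align}
By (\ref{eq:picard}) and the clipping estimate, uniformly in $j$,
\begin{equation}
  \|\vec{u}_{j-1}-U(j-1)\|\le2\beta\|\vec{u}_j-U(j)\|+O(\eps^{\frac{n+1}4}).
\end{equation}
The choice of $J$ gives $\|U(J)\|=O((6\beta)^{-J})$.
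Therefore
\begin{equation}
  \|\vec{u}_0-U(0)\|=O(3^{-J})+O(\eps^{\frac{n+1}4-C}).
\end{equation}
Since $3^{-J}\le\eps^k$, this is $O(\eps^k)$ for a sufficiently large fixed $n$.
Together with (i) and (iv), this proves (\ref{eq:flow2}).

\subsection{Proof of Lemma \ref{lem:polyOAMP}}
\par
With the estimators $\eta^*_{w_t}$, Lemma \ref{lem:OAMP} gives
$w_0=(\delta^{-1}-1)\E[x_0^2]$ and $w_{t+1}=(\delta^{-1}-1)d(w_t)$.
This positive sequence is non-increasing.
Its limit is either zero or a solution of $m(w)=\delta w$, so it is at most $v_\AMP$.
\par
We claim that, for each $t$, polynomials $\eta_0,\dots,\eta_{t-1}$ can be chosen with the following property.
The resulting $\vec{r}^{(t)}$ is a limit in $\cF$ of vectors $\vec{r}^{(t)}$
from runs covered by Lemma \ref{lem:OAMP},
and the limit $w$ of their levels is as close to $w_t$ as we wish.
In particular, $(\vec{x}_0,\vec{r}^{(t)})$ has the limiting law of $(x_0,x_0+\sqrt{w}z)$.
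\par
The claim is trivial for $t=0$.
Suppose that it holds for $t$.
The law of $x_0+\sqrt{w}z$ is sub-Gaussian, so polynomials are dense in its $L^2$ space.
The divergence $\E[z\eta]/\sqrt{w}$ is continuous on that space.
We can therefore approximate $\eta_w^*$ by a polynomial,
and subtract a small linear term to obtain a divergence-free polynomial $\eta_t$.
By Lemma \ref{lem:poly}, $\eta_t(\vec{r}^{(t)})$ is a limit of clipped versions of $\eta_t$
applied to the approximating runs.
The divergences of these Lipschitz functions, at the levels of those runs, tend to zero.
They can be removed by linear terms that also tend to zero.
Since $d$ is continuous, the claim follows for $t+1$.
\par
Finally, take $t=T-1$ large, and let $\eta_{T-1}$ be a polynomial close to $\hat\eta_w$.
The error is then close to $m(w_{T-1})$, whose limit is at most $E_\AMP$.

\end{document}
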